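# Coresets for Archetypal Analysis: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Archetypal analysis fits the convex hull of $k$ points to data in $\mathbb R^d$. The main theorem of Mair and Brefeld (2019) states that $O((dk\log k+\log\frac1\delta)/\varepsilon^2)$ importance samples form an additive-error coreset for this problem. We show that this theorem is false, so it has no proof at full strength. For $d=k$ and a fixed $\varepsilon$, there are data sets on which every such coreset has $\Omega(k^3)$ points. We then give a short proof that the theorem holds, for the same algorithm and queries, once $\log k$ is replaced by $\log(k\rho)$. Here $\rho\le\sqrt n$ is the largest distance to the mean divided by the root mean square distance. The original sample size therefore suffices whenever $\rho\le k^{O(1)}$.

## 1 Introduction

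Archetypal analysis (Cutler and Breiman, 1994) summarizes data by a polytope with $k$ vertices and charges each point its squared distance to that polytope. Fitting the polytope is expensive, which makes it attractive to work on a small weighted subset, a coreset.

Adapting the lightweight coresets of Bachem et al. (2018), Mair and Brefeld (2019) sample points in proportion to their squared distance from the mean. Their analysis borrows the pseudo-dimension bound $O(dk\log k)$ from $k$-means, because the $k$-means cost dominates the archetypal cost. However, a pointwise inequality between two function classes does not compare their pseudo-dimensions.

Polytopes are in fact more expressive than sets of centers. Kupavskii (2020) bounds the VC-dimension of $k$-vertex polytopes by $O(d^2k\log k)$. Kalmanovich and Kontorovich (2026) determine its order, which is $d^3$ at $k=2d$. Their lower bound is the closest earlier result to ours. It does not by itself refute the coreset guarantee, since a point just outside a polytope has negligible cost. On the positive side, Maurer and Pontil (2010) prove uniform convergence by covering arguments when the vertices are bounded. The coreset guarantee allows unbounded vertices.

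This paper makes three contributions. (i) We disprove the guarantee of Mair and Brefeld, for their algorithm and for every other way of selecting a weighted subset. (ii) We prove it with $\log(k\rho)$ in place of $\log k$, using one elementary geometric lemma and standard concentration inequalities, with no pseudo-dimension and no reduction to $k$-means. (iii) We give a data-independent sample size that matches the counterexample for $d=k$ and small fixed $\varepsilon$. Results (ii) and (iii) fall short of the original statement, as (i) shows they must.

## 2 Preliminaries

### 2.1 Archetypal Analysis

Let $\mathcal X\subset\mathbb R^d$ consist of $n\ge2$ points with mean $\mu$. For a finite set $Q\subset\mathbb R^d$, called a query, put

$$d(x,Q)=\min_{y\in\operatorname{conv}(Q)}\|x-y\|,\qquad \phi_{\mathcal X}(Q)=\sum_{x\in\mathcal X}d(x,Q)^2 .$$

A query is *admissible* if $|Q|\le k$ and $\mu\in\operatorname{conv}(Q)$. We assume $k\ge2$, since otherwise only $\{\mu\}$ is admissible. The *spread* of the data is

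$$\rho=\frac{\max_{x\in\mathcal X}\|x-\mu\|}{\sqrt{\phi_{\mathcal X}(\{\mu\})/n}}\in[1,\sqrt n].$$

Vectors carry the Euclidean norm, matrices carry the operator norm, and $[b]=\{1,\dots,b\}$.

### 2.2 Coresets

For a weighted subset $\mathcal C\subseteq\mathcal X$, let $\phi_{\mathcal C}(Q)$ be the weighted sum of the costs $d(x,Q)^2$. We study the guarantee

$$|\phi_{\mathcal X}(Q)-\phi_{\mathcal C}(Q)|\le\varepsilon\,\phi_{\mathcal X}(\{\mu\})\quad\text{for all admissible }Q. \tag{1}$$

**Algorithm 1** (Mair and Brefeld, 2019). Draw $m$ points independently from $q(x)=\|x-\mu\|^2/\phi_{\mathcal X}(\{\mu\})$. Give each draw $x$ the weight $1/(m\,q(x))$.

**Claim** (Mair and Brefeld, 2019, Theorem 2). *There is an absolute constant $c$ such that the output of Algorithm 1 satisfies (1) with probability at least $1-\delta$ whenever $m\ge c\,(dk\log k+\log\frac1\delta)/\varepsilon^2$.*

## 3 Coreset Size

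We keep the algorithm and ask how large $m$ must be. The vertices of a query may be arbitrarily far away, so we cannot round them to a finite grid. We instead represent each query by a linear subspace and round the subspace. The idea of rescaling the variables of a linear description before rounding it comes from Rothvoß (2013).

**Lemma 1.** *Let $\mu=0$ and $0<h\le1$. The admissible queries can be split into at most $(48k^2/h)^{4dk}$ classes such that $|d(x,Q)-d(x,Q')|\le h$ whenever $Q,Q'$ are in one class and $\|x\|\le1$.*

*Proof.* List the points of $Q$ as the columns of $Z\in\mathbb R^{d\times k}$, with repetitions if needed. Since $0\in\operatorname{conv}(Q)$, we have $\operatorname{conv}(Q)=\{Za: a\ge0,\ \mathbf 1^\top a\le1\}$. Put

$$A=\{a\ge0:\ \mathbf 1^\top a\le1,\ \|Za\|\le1\},\qquad t_i=\max_{a\in A}a_i>0 .$$

Averaging $k$ maximizers gives $\bar a\in A$ with $\bar a_i\ge t_i/k$ for all $i$. Let $\Pi$ be the orthogonal projection onto the $k$-dimensional range of the map

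$$La=(a_1/t_1,\dots,a_k/t_k,\ \mathbf 1^\top a,\ Za)\in\mathbb R^{k+1+d}.$$

Define $Z',L',\Pi'$ likewise for $Q'$. Let $\theta=h/4$ and suppose that $\|\Pi-\Pi'\|\le\theta/k^2$.

Let $\|x\|\le1$ and let $Za$ be the point of $\operatorname{conv}(Q)$ nearest to $x$. Projection onto a convex set containing $0$ does not increase norms, so we may take $a\in A$. The vector $\tilde a=(1-2\theta)a+\theta\bar a\in A$ satisfies

$$\tilde a_i/t_i\ge\theta/k,\qquad \mathbf 1^\top\tilde a\le1-\theta,\qquad \|Z\tilde a-Za\|\le3\theta,\qquad \|L\tilde a\|\le\sqrt{k+2}\le k .$$

Write $\Pi'L\tilde a=L'a'$. Then $\|L'a'-L\tilde a\|\le\theta/k$. Comparing coordinates gives $a'\ge0$, $\mathbf 1^\top a'\le1$ and $\|Z'a'-Z\tilde a\|\le\theta$. Hence $d(x,Q')\le d(x,Q)+h$, and the reverse inequality follows by symmetry.

It remains to count, which is the standard volume argument for subspaces. Take $\Pi$ if $k\le d+1$, and $I-\Pi$ otherwise. This projection equals $UU^\top$, where $U$ has orthonormal columns and $(k+d+1)\min(k,d+1)\le4dk$ entries. The unit ball of this matrix space is covered by at most $(3/\xi)^{4dk}$ balls of radius $\xi\le1$. Two matrices in one ball give projections at distance at most $4\xi$. Choose $\xi=h/(16k^2)$. $\square$

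### 3.1 Analysis

Lemma 1 yields the corrected guarantee.

**Theorem 1.** *There is an absolute constant $c$ such that, for all $\varepsilon>0$ and $\delta\in(0,1)$, the output of Algorithm 1 satisfies (1) with probability at least $1-\delta$ whenever*

$$m\ge c\,\frac{dk\log(k\rho)+\log\frac1\delta}{\varepsilon^2}.$$

The few remaining lines of proof are in Section B. For $\rho\le k^{O(1)}$, and in particular for $n\le k^{O(1)}$, this is the sample size of the Claim. The experiments of Mair and Brefeld all have $n<600{,}000$ and $k\ge25$, so there $\log(k\rho)\le4\log k$.

### 3.2 Worst-Case Analysis

The spread cannot be deleted from Theorem 1.

**Theorem 2.** *Let $b\ge2$ be an integer and let $d,k\ge200b^2$. There is a finite set $\mathcal X\subset\mathbb R^d$ such that every weighted subset $\mathcal C$ with at most $b^6/2$ points has an admissible query $Q$ with*

$$\phi_{\mathcal C}(Q)=0\qquad\text{and}\qquad\phi_{\mathcal X}(Q)>10^{-6}\,\phi_{\mathcal X}(\{\mu\}).$$

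Section C proves this from first principles.

**Corollary 1.** *The Claim is false for every constant $c$.*

*Proof.* Take $d=k=200b^2$, $\varepsilon=10^{-6}$ and $\delta=\frac12$. The Claim permits $m=O(b^4\log b)$, which is below $b^6/2$ for large $b$. On the data of Theorem 2, every possible output then violates (1). $\square$

The transfer from $k$-means (Mair and Brefeld, 2019, Proposition 1) fails as well. Applied to the lightweight coresets of Bachem et al. (2018), it would give (1) with $O(dk\log k/\varepsilon^2)$ points on every data set.

The counterexample is very large: by Theorem 1, it must have $n\ge2^{\Omega(k)}$ when $d=k=200b^2$. Its cubic order is optimal, by the following bound, which is proved in Section D.

**Theorem 3.** *Theorem 1 remains true with $dk\min(k,\,d\log k)$ in place of $dk\log(k\rho)$.*

## 4 Conclusion

Sampling by squared distance to the mean produces coresets for archetypal analysis, but not always of the size originally stated. That size suffices when the spread is polynomial in $k$, by a short rounding argument. For unrestricted data, $d=k$ and $\varepsilon=10^{-6}$, the optimal size is $\Theta(k^3)$ rather than $O(k^2\log k)$. We have not determined the optimal size for all $d$, $k$ and $\varepsilon$.

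## References

- O. Bachem, M. Lucic, and A. Krause. Scalable $k$-means clustering via lightweight coresets. *KDD*, 2018.
- P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 2001.
- A. Cutler and L. Breiman. Archetypal analysis. *Technometrics*, 1994.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.
- D. Kalmanovich and A. Kontorovich. The VC-dimension of vertex-bounded polytopes. arXiv:2612.18511, 2026.
- A. Kupavskii. The VC-dimension of $k$-vertex $d$-polytopes. *Combinatorica*, 2020.
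- Y. Li, P. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 2001.
- S. Mair and U. Brefeld. Coresets for archetypal analysis. *NeurIPS*, 2019.
- A. Maurer and M. Pontil. $K$-dimensional coding schemes in Hilbert spaces. arXiv:1002.0832, 2010.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming*, 2013.
- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

---

# Supplementary Material

## A Preliminaries

The upper bounds use the following general results. Let $\mathcal G$ be a class of $[0,1]$-valued functions on a finite set with distribution $q$. For independent draws $x_1,\dots,x_m$ from $q$, put

$$D_m=\sup_{g\in\mathcal G}\Big|\mathbb E_q\,g-\frac1m\sum_{i=1}^m g(x_i)\Big| .$$

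A *bracket* of width $u$ is a set $\{g: g^-\le g\le g^+\}$ with $\mathbb E_q(g^+-g^-)^2\le u^2$. Let $N(u)$ be the least number of such brackets covering $\mathcal G$. Below, $C$ is an absolute constant.

**Fact 1** (van der Vaart and Wellner, 1996, Theorem 2.14.2). $\ \mathbb E D_m\le\frac{C}{\sqrt m}\int_0^1\sqrt{1+\log N(u)}\,du$.

**Fact 2** (McDiarmid, 1989). *With probability at least $1-\delta$, $\ D_m\le\mathbb E D_m+\sqrt{\log(1/\delta)/(2m)}$.*

The next two facts are needed only for Theorem 3.

**Fact 3** (Li et al., 2001). *Suppose the sets $\{(x,t):g(x)\ge t\}$, $g\in\mathcal G$, have VC-dimension at most $V$, where $V\ge1$. If $m\ge C(V+\log\frac1\delta)/\varepsilon^2$, then $D_m\le\varepsilon$ with probability at least $1-\delta$.*

**Fact 4** (Goldberg and Jerrum, 1995). *Consider a family of sets with $p$ real parameters. Suppose membership is a fixed Boolean combination of $s$ polynomial inequalities of degree at most $\ell$ in the parameters and the point. Then the VC-dimension is at most $2p\log_2(8e\ell s)$.*

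## B Proof of Theorem 1

Translate and scale the data so that $\mu=0$ and $\max_x\|x\|=1$. With $\Phi=\phi_{\mathcal X}(\{0\})$, we then have $\rho^2=n/\Phi$.

As in Mair and Brefeld (2019), we normalize the costs. For admissible $Q$ and $x\in\mathcal X\setminus\{0\}$, let $g_Q(x)=d(x,Q)^2/\|x\|^2$. Since $0\in\operatorname{conv}(Q)$, this lies in $[0,1]$, and a data point at $0$ has no cost. Hence

$$\phi_{\mathcal X}(Q)=\Phi\,\mathbb E_q\,g_Q,\qquad\phi_{\mathcal C}(Q)=\frac\Phi m\sum_{i=1}^m g_Q(x_i),$$

so (1) says exactly that $D_m\le\varepsilon$ for $\mathcal G=\{g_Q\}$.

Within a class of Lemma 1, $|g_Q(x)-g_{Q'}(x)|\le2h/\|x\|$. Moreover, $\mathbb E_q\|x\|^{-2}\le n/\Phi=\rho^2$. The pointwise infimum and supremum over a class thus form a bracket of width $2h\rho$. Therefore $N(u)\le(96k^2\rho/u)^{4dk}$ for $0<u\le1$. By Facts 1 and 2 and Jensen's inequality, with probability at least $1-\delta$,

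$$D_m\le C\sqrt{\frac{1+4dk\log(96ek^2\rho)}{m}}+\sqrt{\frac{\log(1/\delta)}{2m}} .$$

This is at most $\varepsilon$ when $c$ is large enough. $\square$

## C Proof of Theorem 2

We construct $b^6$ clusters such that, for any subfamily, some polytope with $O(b^2)$ vertices contains that subfamily and stays far from the other clusters. The polytopes are described through circuits.

A *circuit* has nonnegative real inputs and a sequence of gates. Each gate is the minimum of two linear forms with nonnegative coefficients in the inputs and earlier gates. The output is one more such form. The function computed is nondecreasing, positively homogeneous and Lipschitz.

Let $W=[b]^6$, and let $\Delta\subset\mathbb R^b$ be the probability simplex. A vector $v\in\mathbb R^{6b}$ has blocks $v_1,\dots,v_6$ with entries $v_{\ell,j}$. Encode $w\in W$ as $u(w)=(e_{w_1},\dots,e_{w_6})\in\Delta^6$.

The first lemma stores $b^6$ bits in $O(b^2)$ gates. It uses bit extraction (Bartlett et al., 1998), carried out by repeated folding in the spirit of Ben-Tal and Nemirovski (2001).

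**Lemma 2.** *For every $S\subseteq W$ there is a circuit $F$ with at most $7b^2$ gates such that $F(u(w))=1$ for $w\in S$ and $F(u(w))\le\frac1{64}$ for $w\notin S$.*

*Proof.* Let $s=b^2$. Pairing consecutive letters identifies $w$ with a triple $(i,j,l)\in[s]^3$. For each of the three pairs of blocks, take all $s$ minima of one entry from each block. These $3s$ gates give vectors $\alpha,\beta,\gamma\in\mathbb R^s$, which equal $e_i,e_j,e_l$ on input $u(w)$.

For each $(i,j)$, set $y^{ij}_{s+1}=0$ and, for $t=s,\dots,1$,

$$y^{ij}_t=\pm\,(y^{ij}_{t+1}+2^{s-t}),$$

with the plus sign exactly when $(i,j,t)\in S$. By downward induction, the term in parentheses lies in $[1,\,2^{s-t+1}-1]$. Thus $y^{ij}_t\ge1$ if $(i,j,t)\in S$, and $y^{ij}_t\le-1$ otherwise. Also,

$$y^{ij}_{t+1}=|y^{ij}_t|-2^{s-t}. \tag{2}$$

Let $\tau=2^{s+6}$. With at most $3s$ further gates, compute

$$p_1^\pm=\sum_{i'}\min\Big(\tau^{2^s}\alpha_{i'},\ \sum_{j'}\tau^{\pm y_1^{i'j'}}\beta_{j'}\Big),$$

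$$p^+_{t+1}=\tau^{-2^{s-t}}(p_t^++p_t^-),\qquad p^-_{t+1}=\tau^{2^{s-t}}\min(p_t^+,p_t^-)\qquad(1\le t<s).$$

On input $u(w)$, write $y_t=y_t^{ij}$. Then

$$\tau^{\pm y_t}\le p_t^\pm\le2^{t-1}\tau^{\pm y_t}.$$

For $t=1$ this holds with equality. The induction step follows from (2), because $\tau^y+\tau^{-y}\in[\tau^{|y|},2\tau^{|y|}]$ and $\min(\tau^y,\tau^{-y})=\tau^{-|y|}$.

Finally, use $s$ gates to form $F=\sum_t\min(\gamma_t,p_t^+)$. Then $F(u(w))=\min(1,p_l^+)$. This equals $1$ if $w\in S$, and is at most $2^s/\tau=\frac1{64}$ otherwise. $\square$

This circuit may be very sensitive to its input. The next lemma creates a constant margin by supplying one extra number, whose order of magnitude identifies $w$.

**Lemma 3.** *There are positive integers $(a_w)_{w\in W}$ such that every $S\subseteq W$ has a circuit $F_S(a,v)$ with at most $55b^2$ gates satisfying*

$$F_S(a_w,u(w))\ge1\qquad\text{for }w\in S, \tag{3}$$

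$$F_S(a_w,v)\le\frac18+\sum_{\ell=1}^6(1-v_{\ell,w_\ell})\qquad\text{for }w\notin S,\ v\in\Delta^6. \tag{4}$$

*Proof.* For $t=0,\dots,6$, we construct integers $a_w$, independent of $S$, and circuits with at most $(7+8t)b^2$ gates. They satisfy (3) and

$$F_S(a_w,v)\le\frac{t+1}{64}+\sum_{\ell\le t}(1-v_{\ell,w_\ell}) \tag{5}$$

for all $w\notin S$ and all $v\in\Delta^6$ with $v_\ell=e_{w_\ell}$ for $\ell>t$. Stage $0$ is Lemma 2 with $a_w=1$. Stage $6$ implies the lemma.

Suppose $a_w$ and $F_S$ are given at stage $t-1$. Let $A=\max_w a_w$, let $T$ be a large integer, and put $a'_w=T^{2w_t}a_w$. Let $\sigma=\sum_j v_{1,j}$, a linear form equal to $1$ on $\Delta^6$. For a linear form $z$ and $j\in[b]$, write

$$G_j(z)=\min(T^jz,\ T^{-j}a).$$

The new circuit first computes

$$\tilde a=\sum_jG_j(A\sigma),\qquad\tilde v_{t,j}=G_j(\sigma),\qquad\tilde v_{\ell,h}=\sum_jG_j(v_{\ell,h})\quad(\ell\ne t,\ h\in[b]),$$

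and then outputs

$$F'_S(a,v)=\sum_{j=1}^b\min\big(v_{t,j},\ T^{-j}F_S(\tilde a,\tilde v)\big). \tag{6}$$

This adds $b(5b+2)+b\le8b^2$ gates.

Evaluate the circuit at $a=a'_w$ and $v\in\Delta^6$, and put $i=w_t$. For $0\le z\le A$,

$$T^{-i}G_j(z)=\min(T^{j-i}z,\ T^{i-j}a_w).$$

This equals $\min(z,a_w)$ for $j=i$, and lies in $[0,A/T]$ for $j\ne i$. Let $v^*$ be $v$ with block $t$ replaced by $e_i$. Then every coordinate of $T^{-i}(\tilde a,\tilde v)-(a_w,v^*)$ lies in $[0,bA/T]$.

The finitely many functions $F_S$ are nondecreasing, homogeneous and Lipschitz. Hence a single large $T$ ensures, for all $S$, $w$ and $v$,

$$F_S(a_w,v^*)\le T^{-i}F_S(\tilde a,\tilde v)\le F_S(a_w,v^*)+\tfrac1{64}.$$

If $w\in S$ and $v=u(w)$, the $i$th term of (6) equals $1$, which gives (3). For (5), bound each term with $j\ne i$ by $v_{t,j}$ to obtain

$$F'_S(a'_w,v)\le(1-v_{t,i})+F_S(a_w,v^*)+\tfrac1{64}.$$

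Applying stage $t-1$ to $v^*$ completes the step. $\square$

We now turn the extra input into the scale of a cluster. Define the pairwise disjoint segments

$$I_w=\Big\{\frac{\theta}{a_w}\,(1,u(w)):\ \tfrac12\le\theta\le1\Big\}\subset\mathbb R^{1+6b},$$

and regard them as subsets of $\mathbb R^d$ by appending zeros. The next proof uses the standard translation of monotone circuits into linear programs; see, e.g., Hertrich and Loho (2024).

**Lemma 4.** *For every $S\subseteq W$ there is a polytope $K_S\subset\mathbb R^d$ with at most $174b^2$ vertices that contains $0$ and all $I_w$ with $w\in S$, and satisfies $\operatorname{dist}(I_w,K_S)\ge1/(230a_w)$ for all $w\notin S$.*

*Proof.* Consider first

$$P=\{(\lambda,\lambda v):\ \lambda\ge0,\ v\in\Delta^6,\ F_S(1,\lambda v)\ge\lambda\}.$$

This set contains $0$. By (3), monotonicity and homogeneity, it contains $I_w$ for $w\in S$.

Let $w\notin S$ and $(\lambda,\lambda v)\in P$. If $\lambda\le1/(4a_w)$, the first coordinate alone puts this point at distance at least $1/(4a_w)$ from $I_w$. Otherwise,

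$$1\le F_S(1/\lambda,v)\le F_S(4a_w,4v)=4F_S(a_w,v),$$

so (4) gives $\sum_\ell(1-v_{\ell,w_\ell})\ge\frac18$. The linear form $(\lambda,y)\mapsto\sum_\ell(\lambda-y_{\ell,w_\ell})$ is then at least $1/(32a_w)$ at our point. It vanishes on $I_w$ and has norm $\sqrt{42}<7$. The two cases together give

$$\operatorname{dist}(I_w,P)\ge\frac1{224a_w}. \tag{7}$$

Next we describe $P$ by linear constraints. Let $r\le55b^2$ be the number of gates. Take nonnegative variables $\lambda$, $y\in\mathbb R^{6b}$, and one variable per gate. With the circuit inputs set to $(1,y)$, require that

- each block of $y$ sums to $\lambda$;
- each gate variable is at most both linear forms of its gate;
- $\lambda$ is at most the output form.

By induction along the circuit, feasible gate variables never exceed the true gate values. Conversely, the true values are feasible when $(\lambda,y)\in P$. So the feasible set projects onto $P$. Adding $2r+1$ slack variables gives

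$$P=\{\pi z:\ z\ge0,\ Ez=f\},$$

where $\pi$ is a coordinate projection. There are $3r+6b+2\le173b^2$ variables and $2r+7\le117b^2$ equations.

Finally, we replace the equations by heavily scaled extra coordinates. Choose a simplex $\Sigma=\{z\ge0:\mathbf 1^\top z\le R\}$ large enough to contain feasible preimages of $0$ and of the endpoints of all $I_w$ with $w\in S$. Let

$$K^{(M)}=\{(\pi z,\ M(Ez-f)):z\in\Sigma\}.$$

This affine image of $\Sigma$ has at most $174b^2$ vertices and uses at most $124b^2\le d$ coordinates. It contains $0$ and the required segments.

For $w\notin S$,

$$\operatorname{dist}(I_w,K^{(M)})^2=\min_{x\in I_w,\ z\in\Sigma}\big(\|x-\pi z\|^2+M^2\|Ez-f\|^2\big).$$

Suppose this distance were below $1/(230a_w)$ for arbitrarily large $M$. By compactness, the minimizers would have a limit point with $Ez=f$ and $\|x-\pi z\|\le1/(230a_w)$, contradicting (7). So $K_S=K^{(M)}$ works for large $M$. $\square$

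*Proof of Theorem 2.* For each $w\in W$, choose a set $\mathcal X_w$ of $a_w^2$ distinct points on $I_w$. Their squared norms sum to at most $7$. Let $\xi\ne0$ be the sum of the points in all the $\mathcal X_w$. To center the data, add the points

$$y_j=-\frac{2j}{J(J+1)}\,\xi,\qquad j\in[J].$$

They sum to $-\xi$, lie on the segment $[0,y_J]$, and have total squared norm at most $2\|\xi\|^2/(J+1)$. Choose $J$ so large that this total is at most $1$ and

$$\|y_J\|<\Big(\frac1{230}-\frac1{250}\Big)\frac1{\max_w a_w}.$$

The resulting set $\mathcal X$ has mean $\mu=0$ and $\phi_{\mathcal X}(\{\mu\})\le7b^6+1\le8b^6$.

Given $\mathcal C$, let $S=\{w:\mathcal C\cap\mathcal X_w\ne\emptyset\}$, so that $|S|\le b^6/2$. Let $Q$ consist of $y_J$ and the vertices of $K_S$. Then $Q$ is admissible and $\mathcal C\subseteq\operatorname{conv}(Q)$. Hence $\phi_{\mathcal C}(Q)=0$ for any weights.

Since $0\in K_S$, every point of $\operatorname{conv}(Q)$ is within $\|y_J\|$ of $K_S$. For $w\notin S$, each of the $a_w^2$ points of $\mathcal X_w$ therefore has $d(x,Q)>1/(250a_w)$. Summing gives

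$$\phi_{\mathcal X}(Q)>\frac{b^6}{2\cdot250^2}=10^{-6}\cdot8b^6\ge10^{-6}\,\phi_{\mathcal X}(\{\mu\}).\qquad\square$$

**Remark.** Requiring the archetypes to be data points does not rescue the Claim. Place $Ha_w^2$ points on each $I_w$, and add the vertices of all the $K_S$ to the data before centering. Then the query above satisfies $Q\subseteq\mathcal X$, and $\phi_{\mathcal X}(\{\mu\})\le8Hb^6$ for large $H$. As $H\to\infty$, the probability that Algorithm 1 draws an added vertex in $m\le b^6/2$ draws tends to zero. Whenever it draws none, the same calculation applies.

## D Proof of Theorem 3

We adapt the sign-pattern count of Kupavskii (2020) from membership to distance. Use $\mu=0$ and the functions $g_Q$ of Section B. List $Q$ as $z_1,\dots,z_k$, and let $r=\min(k,d+1)$.

Take a minimal $I\subseteq[k]$ such that the convex hull of $(z_i)_{i\in I}$ contains the point of $\operatorname{conv}(Q)$ nearest to $x$. These $z_i$ are affinely independent, and the nearest point lies in the relative interior of their convex hull. It is therefore the projection of $x$ onto their affine hull.

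It follows that $g_Q(x)<t$ if and only if there are at most $r$ affinely independent points of $Q$ such that the projection of $x$ onto their affine hull has nonnegative barycentric coordinates and squared distance less than $t\|x\|^2$ from $x$.

For a given $I$, fix one of its points $z$, and let the columns of $B$ be the differences between the other points and $z$. Put $\Gamma=\det(B^\top B)$ and $\kappa=\operatorname{adj}(B^\top B)B^\top(x-z)$, with $\Gamma=1$ and $\kappa$ empty if $|I|=1$. By Cramer's rule, the condition reads

$$\Gamma>0,\qquad\kappa\ge0,\qquad\mathbf 1^\top\kappa\le\Gamma,\qquad\|\Gamma(x-z)-B\kappa\|^2<t\,\Gamma^2\|x\|^2 .$$

These are at most $r+2$ polynomial inequalities of degree at most $4r$. There are at most $\min(2^k,k^{d+1})$ choices of $I$, and $dk$ parameters. By Fact 4, the sets $\{(x,t):g_Q(x)\ge t\}$ have VC-dimension at most

$$2dk\log_2\!\big(32e\,r(r+2)\min(2^k,k^{d+1})\big)=O\big(dk\min(k,\,d\log k)\big).$$

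Fact 3 now gives $D_m\le\varepsilon$, which is (1), with probability at least $1-\delta$. $\square$
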